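\documentclass[11pt,a4paper]{article}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\dom}{{\sc dom capr}}
\newcommand{\mpom}{{\sc max pom capr-d}}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\def\CC{{\cal C}}
\begin{document}
\title{\bf How many prerequisites make\\ Pareto optimality hard to check?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the allocation of applicants to courses under capacities, compulsory prerequisites and lexicographic preferences. Without prerequisites, one can check in polynomial time whether a matching is Pareto optimal. Cechl\'arov\'a, Klaus and Manlove showed that with prerequisites this problem is co-NP-complete. We ask how many prerequisites the hardness needs.

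Let $s$ be the number of courses that have, or are, a prerequisite. We show that Pareto optimality can be checked in polynomial time for every fixed $s$, whatever the capacities, and by a randomised algorithm in time $2^{2^{2^{s+o(s)}}}$ times a polynomial. The triple exponential is necessary: if, for some $\varepsilon>0$, satisfiability of formulae of length $N$ cannot be decided in randomised time $O(2^{N^\varepsilon})$, then the top exponent cannot be reduced below $s-O(1)$. Indeed, with $n$ applicants the problem is co-NP-complete even if only one course has prerequisites, and it has at most $\log_2\log_2 n+3$ of them.

We also classify all hereditary classes of prerequisite orders common to the applicants. Deciding whether there is a Pareto optimal matching of at least a given size, which is known to be easy without prerequisites, is NP-complete if the class allows a positive but bounded number of prerequisites, and $\Sigma_2^p$-complete if the number is unbounded. In the last case, checking Pareto optimality is co-NP-complete.
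\end{abstract}

\section{Introduction}\label{s_intro}
When places on courses are distributed among students, a minimal demand on the outcome is Pareto optimality: it should be impossible to help one student without harming another. Two computational tasks go with this demand. One is to construct a Pareto optimal matching (POM). The other is to check a matching that was obtained in some other way, for instance by a procedure designed for fairness or for a large enrolment.

In the simplest models both tasks are easy, because a matching that can be improved at all can be improved along a single path or cycle of exchanges. This holds for house allocation \cite{ACMM04}, and it remains true when applicants take several courses and compare bundles lexicographically \cite{CEFMMP14,ABLLM19}. Checking becomes intractable under additive utilities \cite{KBKZ09}. For lexicographic preferences it also becomes intractable when courses have lower quotas \cite{CF17}, or when both sides of the market have preferences \cite{BC22}.

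\subsubsection*{Few prerequisites}
Cechl\'arov\'a, Klaus and Manlove \cite{CKM16} introduced the model {\sc capr}, in which an applicant may take a course only together with its prerequisites. For lexicographic preferences they gave a sequential mechanism that constructs a POM in polynomial time. They also proved that checking Pareto optimality is co-NP-complete, and that finding a POM of maximum size is NP-hard. Their first hardness proof gives different prerequisites to different applicants, and they left the case of common prerequisites open. They also noted that the decision version of the second problem is not known to be in NP.

In these reductions a large share of the courses is involved in prerequisites. A programme of study may look quite different, with many free electives and only a few courses that depend on one another. We call a course \emph{linked} if it has a prerequisite or is one, and we ask how the difficulty of checking a matching depends on the number $s$ of linked courses. We are not aware of earlier work on this question. The answer is not obvious even for $s=2$. A linked course may have any number of seats, so we cannot enumerate the ways of filling it, and Example \ref{ex_two} shows that paths and cycles of exchanges no longer suffice.

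\subsubsection*{Our contribution}
Preferences are lexicographic throughout. Our first result is structural. If a matching is dominated, then it is dominated by one in which at most $s^{2^{s-1}-1}$ applicants receive a new linked course (Theorem \ref{t_few}). A doubly exponential bound is unavoidable, as $2^{2^{s-3}}$ such applicants may be needed (Corollary \ref{c_many}). For example, suppose that one course has six prerequisites and no other course has any. Then a matching can be dominated although every Pareto improvement admits $3\,263\,442$ new applicants to that course.

From the structural result we derive algorithms that check Pareto optimality in an instance $I$, even with applicant-specific prerequisites (Theorem \ref{t_alg}). One is deterministic and runs in polynomial time for each fixed $s$. The other is randomised and runs in time
\[2^{2^{2^{s+o(s)}}}\,|I|^{O(1)}.\]
We then show that one course with $\log\log n_1+O(1)$ prerequisites makes the problem co-NP-complete, where $n_1$ is the number of applicants (Theorem \ref{t_loglog}). Hence the top exponent above cannot be reduced below $s-O(1)$, unless satisfiability has randomised algorithms with running time $O(2^{N^\varepsilon})$ for every $\varepsilon>0$ (Corollary \ref{c_lower}).

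Finally we ask whether the shape of the prerequisites can compensate for their number. It cannot. For any class of common prerequisite orders that is closed under deleting courses, the complexity is as follows (Theorem \ref{t_class}; the first row is from \cite{CEFMMP14}).
\begin{center}
\begin{tabular}{l|l|l}
Number of linked courses & Is $M$ a POM? & Is there a POM of size $\ge K$?\\ \hline
zero & in P & in P\\
positive but bounded & in P & NP-complete\\
unbounded & co-NP-complete & $\Sigma_2^p$-complete
\end{tabular}
\end{center}
The last row answers both of the questions from \cite{CKM16} mentioned above. Unlike the reductions in \cite{CKM16}, ours do not restrict courses to capacity 1.

Tight running times of this height are unusual for problems in NP or co-NP. Doubly exponential lower bounds for problems in NP are given in \cite{CPP16,FGKLMST24}, and a triply exponential one for a $\Sigma_3^p$-complete problem in \cite{MM16}. Those bounds are stated under the Exponential Time Hypothesis. A refutation of that hypothesis has recently been announced (see the references in \cite{Mol26}), and we do not assume it.

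Several of our tools are borrowed. The structural bound uses an induction on the dimension in the spirit of Rackoff \cite{Rac78}, together with the standard argument for short zero-sum sequences \cite{Lam87}. The algorithms search for a tree in which only some vertices may branch, a type of constraint studied in \cite{WWBB16}. They use the pebbling order of Fortune, Hopcroft and Wyllie \cite{FHW80}, colour-coding \cite{AYZ95}, and the cancellation of squares in characteristic two due to Koutis \cite{Kou08} and Williams \cite{Wil09}. The lower bound uses Sylvester's sequence \cite{Syl80}, which plays a similar extremal role for lattice simplices \cite{ZPW82}.

Section \ref{s_def} fixes the model. Section \ref{s_alg} contains the structural bound and the algorithms, Section \ref{s_hard} the lower bounds, and Section \ref{s_class} the classification. Some open problems are collected in Section \ref{s_open}.

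\section{Definitions and notation}\label{s_def}
\subsection{Course allocation with prerequisites}
We use the model of \cite{CKM16}. An instance $I$ of {\sc capr} has a set $A$ of $n_1$ \emph{applicants} and a set $C$ of \emph{courses}, with capacities $q(a)$ for $a\in A$ and $q(c)$ for $c\in C$. Each applicant $a$ has a strictly ordered list $P(a)$ of \emph{acceptable} courses and a strict partial order $\to_a$ on $C$, where $c\to_a c'$ means that $c'$ is a \emph{prerequisite} of $c$. A \emph{down-set} for $a$ is a set of courses that contains all prerequisites of its members. As in \cite{CKM16}, the courses in $P(a)$ are assumed to form a down-set. If $\to_a$ does not depend on $a$, the prerequisites are \emph{common} and we write $\to$.

A bundle $B\subseteq P(a)$ is \emph{feasible} for $a$ if it is a down-set and $|B|\le q(a)$. A \emph{matching} is a set $M\subseteq A\times C$ that gives each applicant $a$ a feasible bundle $M(a)$, and each course $c$ a set $M(c)$ of at most $q(c)$ applicants. Its \emph{size} is $|M|$. An applicant or course whose capacity is reached is \emph{full}.

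Of two different bundles, an applicant prefers the one that contains the best course in their symmetric difference. A matching $M'\ne M$ \emph{dominates} $M$ if no applicant prefers her bundle in $M$ to her bundle in $M'$. An undominated matching is a \emph{POM}. We often use the following observation without comment:
\begin{quote}
An applicant who loses a course $c$ and is not worse off has gained a course that she prefers to $c$.
\end{quote}
In particular, an applicant who is not worse off keeps any initial segment of her list that she held in full, and if she gains nothing then her bundle is unchanged.

\subsection{Problems and conventions}
A course $c$ is \emph{linked} if $c\to_a c'$ or $c'\to_a c$ for some $a$ and $c'$, and \emph{unlinked} otherwise. Let $S$ be the set of linked courses and let $s=|S|$. Note that $s\neq 1$. We study two problems from \cite{CKM16}.\\

\begin{minipage}{4.6in}
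\emph{Name:} \dom\\
\emph{Instance:} a {\sc capr} instance $I$ with a matching $M$.\\
\emph{Question:} is $M$ dominated?\\
\end{minipage}

\begin{minipage}{4.6in}
\emph{Name:} \mpom\\
\emph{Instance:} a {\sc capr} instance $I$ and an integer $K$.\\
\emph{Question:} does $I$ have a POM of size at least $K$?\\
\end{minipage}

The first problem is in NP and the second is in $\Sigma_2^p$, directly from the definitions. We write $|I|$ for the length of the input, and logarithms are to base 2.

In a preference list, $[X]$ stands for the courses of $X$ in an arbitrary order. In the constructions we mark a distinguished bundle in each list by underlining. Unless stated otherwise, \emph{the capacities are those for which the underlined assignment makes every applicant and every course full}.

\section{Testing for Pareto optimality}\label{s_alg}
In this section $M$ is a matching in an instance $I$ with $s\ge2$. Prerequisites may depend on the applicant. We begin with an example.

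\begin{example}\label{ex_two}
Let $x\to r$ be the only prerequisite, and let the lists be
\[
\begin{array}{rlrll}
P(a_1): & x,\ \ul{c_1},\ \ul{c_2},\ r \qquad & P(h_i): & c_i,\ \ul{r} & (i=1,2)\\
P(a_2): & x,\ \ul{c_3},\ \ul{c_4},\ r & P(h_i): & \ul{r},\ c_i,\ \ul{x} & (i=3,4).
\end{array}
\]
Nothing can change unless $a_1$ or $a_2$ receives $\{x,r\}$. A seat of $r$ can be freed only if $a_1$ does so, and a seat of $x$ only if $a_2$ does so. If both do, then two seats of each kind can be freed. So the underlined matching is dominated, but only by a matching that changes all six bundles. \qed
\end{example}

Here $a_1$ and $a_2$ each start a tree of exchanges, and each tree supplies what the other lacks. We show that if there is no obvious improvement, then it suffices to look for a bounded number of such trees.

\subsection{Moves and trades}
Let $a\in A$ and $c\in P(a)\setminus M(a)$. Let $B(a,c)$ be the smallest down-set for $a$ that contains $c$ and all courses of $M(a)$ that she prefers to $c$. If $|B(a,c)|\le q(a)$, we call $\mu=(a,c)$ a \emph{move} and put
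\[\inn(\mu)=B(a,c)\setminus M(a),\qquad \out(\mu)=M(a)\setminus B(a,c).\]
The move is \emph{simple} if $c$ is unlinked and \emph{compound} otherwise. A pair $(a,d)\in M$ is a \emph{seat} of $d$. The move $\mu$ \emph{demands} the courses in $\inn(\mu)$ and \emph{releases} the seats $(a,d)$ with $d\in\out(\mu)$. Let $f(d)=q(d)-|M(d)|$ be the number of vacancies in $d$.

\begin{lem}\label{l_moves}
Let $(a,c)$ be a move.
\begin{itemize}\itemsep0pt
\item[(i)] The bundle $B(a,c)$ is feasible, and $a$ prefers it to $M(a)$.
\item[(ii)] If the move is simple then $\inn(a,c)=\{c\}$. Otherwise $\inn(a,c)\subseteq S$.
\item[(iii)] Let $(a,c')$ be a move such that $a$ prefers $c$ to $c'$. Then every unlinked course in $\out(a,c')$ is in $\out(a,c)$. If $(a,c)$ is simple, then $\out(a,c')\subseteq\out(a,c)$.
\end{itemize}
\end{lem}
\begin{proof}
The bundle lies in the down-set $P(a)$. Applicant $a$ gains $c$ and loses only worse courses, which gives (i). Since $M(a)$ is a down-set, $\inn(a,c)$ consists of $c$ and some prerequisites of $c$, which gives (ii). An unlinked course of $M(a)$ lies in $\out(a,c)$ exactly when it is worse than $c$, and likewise for $c'$. This gives the first part of (iii). If $c$ is unlinked, then $B(a,c)\setminus\{c\}$ is the smallest down-set containing the courses of $M(a)$ that are better than $c$. It is therefore contained in $B(a,c')$, which gives the second part.
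\end{proof}

\begin{defn}
A \emph{trade} is a nonempty set of moves of distinct applicants such that, for each course $c$, the number of these moves that demand $c$ is at most $f(c)$ plus the number of seats of $c$ that they release.
\end{defn}

\begin{lem}\label{l_trade}
$M$ is dominated if and only if there is a trade.
\end{lem}
\begin{proof}
Given a trade, replace $M(a)$ by $B(a,c)$ for each of its moves $(a,c)$. The result is a matching that dominates $M$.

Conversely, let $M'$ dominate $M$. For each $a$ with $M'(a)\ne M(a)$, let $c_a$ be the best course in the symmetric difference of these bundles. Then $M'(a)$ is a down-set that contains $c_a$ and all better courses of $M(a)$, so $B(a,c_a)\subseteq M'(a)$. Hence each $(a,c_a)$ is a move, and carrying out all these moves respects the course capacities.
\end{proof}

The \emph{exchange digraph} $G_M$ has as vertices the simple moves and the seats of unlinked courses. It has an arc from each simple move to each such seat that it releases, and from each seat of an unlinked course $c$ to each move that demands $c$. We call $M$ \emph{tight} if every move demands some full course and $G_M$ is acyclic. Tightness can be checked in polynomial time.

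\begin{lem}\label{l_tight}
If $M$ is not tight, then there is a trade with at most one compound move.
\end{lem}
\begin{proof}
A move that demands no full course is a trade by itself. Suppose that $G_M$ has a cycle. For each applicant with moves on the cycle, retain only the move with her best course. By Lemma \ref{l_moves}(iii), the retained moves release all seats on the cycle. Each retained move is preceded on the cycle by a seat of the course that it demands, and these seats are distinct. So the retained moves form a trade.
\end{proof}

Now let $M$ be tight and let $X$ be a trade. If $(a,c)\in X$ is simple then $f(c)=0$. We can therefore assign to each simple move of $X$ its own seat of the demanded course, released by a move of $X$, which we call its \emph{parent}. Compound moves have no parent. A cycle in the parent relation would give a cycle in $G_M$. Thus $X$ becomes a forest whose roots are exactly its compound moves. We call it a \emph{forest of $X$}.

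\subsection{Bounding the number of compound moves}
A tree of this forest demands each linked course at most once, but it may release arbitrarily many seats. We therefore need a lemma on vectors that are bounded on one side only. Inequalities between vectors are coordinatewise.

\begin{lem}\label{l_vec}
Let $d,b\ge1$ be integers. Consider a nonempty finite family of vectors in $\mathbb Z^d$ with all entries at least $-b$ and with nonnegative sum. It has a nonempty subfamily with nonnegative sum and at most $(db)^{2^{d-1}-1}$ members.
\end{lem}
\begin{proof}
We use induction on $d$. For $d=1$ some member is nonnegative. Let $d\ge2$.

Suppose first that for each coordinate some member has an entry of at least $(d-1)b$ there. Choose such a member for each coordinate. At most $d\le (db)^{2^{d-1}-1}$ distinct members are chosen, and their sum is nonnegative.

Otherwise there is a coordinate $j$ in which all entries lie in the set $J=\{-b,\dots,(d-1)b-1\}$. This set contains $0$ and has $db$ elements. We partition the family into blocks, each with at most $db$ members and with nonnegative sum in coordinate $j$. To do so, decrease positive $j$th entries, not below zero, until the $j$th entries add up to $0$. Order these numbers by taking a nonpositive one next whenever the current partial sum is nonnegative, and a positive one otherwise. Such a number is available because the total is $0$, and all partial sums lie in $J$. If there are more than $db$ numbers, then two of the first $db+1$ partial sums agree. This gives a nonempty block of at most $db$ numbers with sum $0$. Remove it and repeat until at most $db$ numbers remain; these form the last block.

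Replace each block by its sum and delete coordinate $j$. We obtain vectors in $\mathbb Z^{d-1}$ with entries at least $-db^2$ and with nonnegative sum. By induction, some nonempty set of at most
\[\bigl((d-1)db^2\bigr)^{2^{d-2}-1}\le (db)^{2^{d-1}-2}\]
of them has nonnegative sum. The union of the corresponding blocks is the required subfamily.
\end{proof}

For the rest of this section put
\[\tau=s^{2^{s-1}-1},\qquad t=s\tau=s^{2^{s-1}}.\]

\begin{thm}\label{t_few}
If $M$ is dominated, then there is a trade with at most $\tau$ compound moves. Consequently $M$ is dominated by a matching in which at most $\tau$ applicants gain a linked course.
\end{thm}
\begin{proof}
By Lemma \ref{l_tight} we may assume that $M$ is tight. Take a trade $X$ and a forest of $X$. For each root $\mu$ define $v_\mu\in\mathbb Z^S$ as follows: $v_\mu(c)$ is the number of seats of $c$ released by the moves in the tree of $\mu$, minus $1$ if $\mu$ demands $c$. Only roots demand linked courses, so $f|_S+\sum_\mu v_\mu\ge0$.

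Add $f|_S$ to one of the vectors and apply Lemma \ref{l_vec} with $d=s$ and $b=1$. Since $f\ge0$, we obtain a nonempty set $Y$ of at most $\tau$ roots with $f|_S+\sum_{\mu\in Y}v_\mu\ge0$. The moves in the trees of these roots form a trade. Indeed, the last inequality is the required condition for linked courses. The condition for unlinked courses holds because each retained simple move keeps its parent and its assigned seat. The second assertion follows from Lemma \ref{l_moves}(ii).
\end{proof}

\subsection{Finding trees of exchanges}
The trees may still be large, and no seat may be used twice. We isolate this difficulty in an auxiliary problem. A \emph{network} is an acyclic digraph whose vertex set $V$ is partitioned into \emph{forks}, \emph{switches} and a nonempty set $T$ of \emph{terminals}. Terminals have no outgoing arcs, and one fork $\rho$ is the \emph{source}. A \emph{routing} is an out-tree rooted at $\rho$ whose set of leaves is $T$ and in which no switch has more than one child.

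\begin{lem}\label{l_route}
Whether a network has a routing can be decided deterministically in time $|V|^{O(|T|)}$. It can also be decided in time $3^{|T|}|V|^{O(1)}$ by a randomised algorithm that never reports a routing wrongly, and misses an existing one with probability at most $1/4$.
\end{lem}
\begin{proof}
Call a set of out-neighbours of a fork \emph{admissible} if it is nonempty, and a set of out-neighbours of a switch \emph{admissible} if it has exactly one element. For $U\subseteq V$, a \emph{$U$-forest} consists of vertex-disjoint out-trees, one rooted at each vertex of $U$, in which every non-terminal has an admissible set of children. The routings are the $\{\rho\}$-forests that contain $T$.

Fix a topological order. If $U\subseteq T$, the only $U$-forest has no arcs. Otherwise let $u$ be the first non-terminal in $U$ and let $W$ be admissible for $u$. If $W$ meets $U$, no $U$-forest has $W$ as the set of children of $u$. If $W\cap U=\emptyset$, put $U'=(U\setminus\{u\})\cup W$. All non-terminals of $U'$ come after $u$, so no $U'$-forest contains $u$. Hence deleting $u$ is a bijection from the $U$-forests in which $u$ has child set $W$ to the $U'$-forests.

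Every tree of a $U$-forest contains a terminal, so only sets with $|U|\le|T|$ matter. Dynamic programming over these sets, using the bijection, decides which of them have a $U$-forest containing $T$. This is the deterministic algorithm.

For the randomised algorithm, take a variable $\xi_{uw}$ for each arc and a variable $y_v$ for each terminal. We work with commuting polynomials over $\mathrm{GF}(2)$, subject to the relations $y_v^2=0$. In reverse topological order define
\[
\Phi_u=\begin{cases}
y_u & \text{if $u$ is a terminal,}\\
\sum_{w}\xi_{uw}\Phi_w & \text{if $u$ is a switch,}\\
\prod_{w}(1+\xi_{uw}\Phi_w)-1 & \text{if $u$ is a fork,}
\end{cases}
\]
where $w$ ranges over the out-neighbours of $u$. For a non-terminal $u$ this says that $\Phi_u=\sum_W\prod_{w\in W}\xi_{uw}\Phi_w$, summed over the admissible sets $W$. Every monomial of $\Phi_u$ contains some $y_v$. Since squaring is additive in characteristic two, $\Phi_u^2=0$ for \emph{every} vertex $u$.

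Let the weight of a forest be the product of the variables of its arcs and its terminals. We claim that $\prod_{u\in U}\Phi_u$ is the sum of the weights of all $U$-forests. This is clear for $U\subseteq T$. Otherwise expand $\Phi_u$ for the first non-terminal $u\in U$. If $W$ meets $U$, the term of $W$ contains a factor $\Phi_w^2$ and vanishes. For the other terms, use the bijection above and backward induction on the position of the first non-terminal. The claim follows.

The coefficient of $\prod_{v\in T}y_v$ in $\Phi_\rho$ is thus a sum of monomials in the $\xi_{uw}$, one for each routing. These monomials are distinct and have degree less than $|V|$. Substitute independent uniform elements of $\mathrm{GF}(2^\ell)$ for the $\xi_{uw}$, where $\ell=\lceil\log(4|V|)\rceil$. If there is no routing, the coefficient evaluates to zero. If there is one, it evaluates to a nonzero element with probability at least $3/4$, by the Schwartz--Zippel lemma \cite{Sch80}. The defining recurrence needs $O(|V|^2)$ ring operations, and each takes $O(3^{|T|})$ field operations.
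\end{proof}

\subsection{The algorithm}
Let $M$ be tight. A \emph{pattern} is a sequence $D=(D_1,\dots,D_p)$ of subsets of $S$, with $1\le p\le\min\{\tau,n_1\}$, for which at least one of the numbers
\[\delta(c)=\max\bigl\{0,\ |\{i: c\in D_i\}|-f(c)\bigr\}\qquad(c\in S)\]
is positive. A \emph{colouring} is a map $\chi:A\to\{0,1,\dots,p\}$. The pattern guesses the demands of the compound moves, and the colouring prevents an applicant from making incompatible moves.

We define a network $G(D,\chi)$. Its forks are the source $\rho$ and all moves. Its switches are new vertices $\rho_1,\dots,\rho_p$ and all seats. For each $c\in S$ it has $\delta(c)$ terminals, the \emph{$c$-terminals}. Its arcs are those of $G_M$, together with arcs
\begin{itemize}\itemsep0pt
\item[(a)] from $\rho$ to each $\rho_i$, and from $\rho_i$ to each compound move $(a,c)$ with $\chi(a)=i$ and $\inn(a,c)=D_i$;
\item[(b)] from each compound move to each seat that it releases;
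\item[(c)] from each simple move $(a,c)$ with $\chi(a)=0$ to each seat of a linked course that it releases;
\item[(d)] from each seat of a linked course $c$ to each $c$-terminal.
\end{itemize}
Any cycle would lie in $G_M$, so the network is acyclic. It has polynomial size and at most $sp\le t$ terminals.

\begin{lem}\label{l_sound}
If $G(D,\chi)$ has a routing, then $M$ is dominated.
\end{lem}
\begin{proof}
Let $R$ be a routing. For each applicant with moves in $R$, retain only the move with her best course. Let $X$ be the set of retained moves. It is nonempty, since $R$ reaches a terminal.

We claim that $X$ releases every seat $(a,d)$ in $R$. The parent of this seat in $R$ is a move $(a,c')$ that releases it. Let $(a,c)$ be the retained move of $a$, and assume that $c\ne c'$. If $d$ is unlinked or $(a,c)$ is simple, the claim follows from Lemma \ref{l_moves}(iii). Suppose then that $d$ is linked and $(a,c)$ is compound. By (a), $\chi(a)=i$ for some $i\ge1$, and so by (c) the move $(a,c')$ is compound too. Both moves are then children of the switch $\rho_i$, which is impossible. This proves the claim.

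A move of $X$ that demands an unlinked course $c$ has a seat of $c$ as its parent in $R$. These parents are distinct, because seats are switches. A linked course $c$ is demanded by at most $|\{i:c\in D_i\}|\le f(c)+\delta(c)$ moves of $X$, and the parents of the $c$-terminals are $\delta(c)$ distinct seats of $c$. By the claim, $X$ is a trade.
\end{proof}

\begin{lem}\label{l_complete}
Suppose that $M$ is tight and dominated. Then there are a pattern $D=(D_1,\dots,D_p)$, distinct applicants $a_1,\dots,a_p$, and a set $A_0$ of at most $t$ other applicants, such that $G(D,\chi)$ has a routing whenever $\chi(a_i)=i$ for all $i$ and $\chi$ is zero on $A_0$.
\end{lem}
\begin{proof}
Take a trade $X$ as in Theorem \ref{t_few} and a forest of $X$. Let its roots be $\mu_1,\dots,\mu_p$, made by $a_1,\dots,a_p$, and put $D_i=\inn(\mu_i)$. As $M$ is tight, $D_1$ contains a full course, so $D$ is a pattern. For each $c\in S$ the trade releases at least $\delta(c)$ seats of $c$. Choose $\delta(c)$ of them and pair them with the $c$-terminals. Let $A_0$ consist of the holders of the chosen seats other than $a_1,\dots,a_p$.

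For $\chi$ as in the statement, the network contains the following paths: from $\rho$ through $\rho_i$ to $\mu_i$; from the parent of each simple move of $X$ through the assigned seat to that move; and from the move of $X$ that releases a chosen seat through that seat to its terminal. Their union is an out-tree that contains all terminals and in which each switch has one child. Repeatedly deleting non-terminal leaves turns it into a routing.
\end{proof}

\begin{algorithm}[t]
\small
\caption{{\sf TEST-CAPR}}\label{alg:test}
\begin{algorithmic}[1]
\Require {\sc capr} instance $I$ with $s\ge2$, and a matching $M$
\If{$M$ is not tight} \Return ``dominated'';
\EndIf
\For{{\bf each} pattern $D=(D_1,\dots,D_p)$}
  \For{$2t^{2t}$ rounds}
    \State choose $\chi:A\to\{0,\dots,p\}$ uniformly at random;
    \If{the randomised test of Lemma \ref{l_route} reports a routing in $G(D,\chi)$}
      \State \Return ``dominated'';
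    \EndIf
  \EndFor
\EndFor
\State \Return ``Pareto optimal'';
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t_alg}
Consider instances of \dom\ with $s\ge2$ linked courses, arbitrary capacities and possibly applicant-specific prerequisites.
\begin{itemize}\itemsep0pt
\item[(i)] The problem can be solved deterministically in time $|I|^{O(t)}$, where $t=s^{2^{s-1}}$. In particular it is in P for each fixed $s$.
\item[(ii)] Algorithm {\sf TEST-CAPR} runs in time $2^{O(t\log t)}|I|^{O(1)}\le 2^{2^{2^{s+o(s)}}}|I|^{O(1)}$. It is always correct if $M$ is a POM, and it is correct with probability at least $1/2$ otherwise.
\end{itemize}
\end{thm}
\begin{proof}
By Lemmas \ref{l_trade}, \ref{l_tight} and \ref{l_sound}, the answer ``dominated'' is always correct. There are at most $\tau2^{t}$ patterns.

For (i), modify Algorithm \ref{alg:test} to try, for each pattern, the at most $n_1^p$ colourings that use each nonzero colour exactly once, and to apply the deterministic test of Lemma \ref{l_route}. By Lemma \ref{l_complete}, a routing is found whenever $M$ is tight and dominated.

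For (ii), let $M$ be tight and dominated, and consider the pattern given by Lemma \ref{l_complete}. That lemma prescribes the colours of at most $2t$ applicants, and there are $p+1\le t$ colours. So each round chooses a suitable colouring with probability at least $t^{-2t}$. The algorithm therefore succeeds with probability at least $\frac34(1-e^{-2})>\frac12$. The running time follows from Lemma \ref{l_route} and from $t\log t\le t^2=2^{2^{s+\log\log s}}$.
\end{proof}

\section{Lower bounds}\label{s_hard}
From now on, prerequisites are common to all applicants. The reductions in this section use them only inside a gadget that gives up one course in return for all of $m$ others. We first specify this gadget and show how it is used. We then build it from very few linked courses.

\subsection{Locks}
Consider a set $L$ of applicants whose lists contain \emph{internal} courses and $m$ further courses $w_1,\dots,w_m$, the \emph{inputs}. Only internal courses may be linked. Each applicant has a feasible \emph{initial} bundle of internal courses. These bundles form an assignment $M_L$ in which all applicants and all internal courses are full. One unlinked internal course $\kappa$ of capacity 1 is the \emph{key}.

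A \emph{state} is an assignment of feasible bundles to $L$ that respects the capacities of the internal courses. The inputs have no capacities at this point. A state is \emph{safe} if nobody prefers her initial bundle.

\begin{defn}
Such a structure is an \emph{$m$-lock} if the following hold.
\begin{itemize}\itemsep0pt
\item[(L1)] Some safe state leaves $\kappa$ unassigned and assigns each input at most once.
\item[(L2)] Every safe state that leaves $\kappa$ unassigned assigns every input.
\item[(L3)] The only safe state that assigns no input is $M_L$.
\item[(L4)] The only state in which all applicants, and all internal courses other than $\kappa$, are full is $M_L$.
\end{itemize}
\end{defn}

Let $\varphi$ be a formula in conjunctive normal form with nonempty clauses $\varphi_1,\dots,\varphi_m$. We assume that each literal occurs in some clause, which can be arranged by adding the clauses $v\vee\bar v$. Let $V_1$ be a set of its variables, possibly empty. Call a truth assignment $\alpha$ to $V_1$ \emph{extendable} if it extends to a satisfying assignment of $\varphi$. It is $\Sigma_2^p$-complete to decide, given $\varphi$ and $V_1$, whether some $\alpha$ is not extendable \cite{Sto76,Wra76}.

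Given an $m$-lock, we enlarge it to an instance $I(\varphi)$. Each literal $\ell$ has a \emph{literal course} $c(\ell)$. For $v\notin V_1$, $c(v)$ and $c(\bar v)$ are the same course. For $v\in V_1$ they are different, and there is a third course $o_v$. All these courses are unlinked and have capacity 1. The capacity of $w_j$ is the number of distinct literals in $\varphi_j$. Put $W_\ell=\{w_j:\ell\in\varphi_j\}$. The new applicants are
\[
\begin{array}{rll}
P(a^*): & \kappa,\ [\text{all literal courses}] & \\
P(a_\ell): & c(\ell),\ [W_\ell] & (\text{every literal }\ell)\\
P(a'_\ell): & c(\ell),\ o_v & (v\in V_1,\ \ell\in\{v,\bar v\}).
\end{array}
\]
The capacity of $a^*$ is the number of variables, $q(a_\ell)=|W_\ell|$, and $q(a'_\ell)=1$.

For an assignment $\alpha$ to $V_1$, the matching $M_\alpha$ extends $M_L$ as follows. Each $a_\ell$ holds $W_\ell$. For $v\notin V_1$, applicant $a^*$ holds $c(v)$. For $v\in V_1$ with true literal $\ell$, applicant $a^*$ holds $c(\ell)$, applicant $a'_\ell$ holds $o_v$, and $a'_{\bar\ell}$ holds $c(\bar\ell)$. All applicants and all courses are full in $M_\alpha$. Let $K=|M_\alpha|$, which does not depend on $\alpha$.

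\begin{lem}\label{l_red}
\begin{itemize}\itemsep0pt
\item[(i)] $M_\alpha$ is dominated if and only if $\alpha$ is extendable. Every matching that dominates $M_\alpha$ assigns $\kappa$ to $a^*$.
\item[(ii)] The matchings of size at least $K$ are exactly the matchings $M_\alpha$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Take a satisfying assignment that extends $\alpha$. Put the lock in a state given by (L1), give $a^*$ the bundle $\{\kappa\}$, and give $a_\ell$ the bundle $\{c(\ell)\}$ for each true literal $\ell$. The courses $c(\ell)$ used here are distinct and were vacated by $a^*$. Every clause has a true literal, so a seat of each input is vacated. We obtain a matching that dominates $M_\alpha$.

Conversely, let $M'$ dominate $M_\alpha$. Its restriction to $L$ is a safe state. If $\ell$ is false under $\alpha$, then $a'_\ell$ keeps her first choice $c(\ell)$. So $\kappa$ is the only course that $a^*$ can gain. Suppose that she does not gain it. Then all literal courses stay with their holders, so no bundle outside the lock changes. No input is left for the lock, and (L3) gives $M'=M_\alpha$, a contradiction.

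Thus $a^*$ holds $\kappa$, and by (L2) the lock uses a seat of every $w_j$. For each $j$, some $a_\ell$ with $\ell\in\varphi_j$ has therefore lost $w_j$ and gained $c(\ell)$. The set of literals $\ell$ with $c(\ell)\in M'(a_\ell)$ meets every clause. It contains no literal that is false under $\alpha$. It contains no complementary pair, since $c(v)=c(\bar v)$ has capacity 1 for $v\notin V_1$. Hence $\alpha$ is extendable.

(ii) In a matching of size at least $K$, all applicants and courses are full. Internal courses other than $\kappa$ are acceptable only within $L$, so by (L4) the lock is in state $M_L$. The inputs must then be filled by the applicants $a_\ell$, so each $a_\ell$ holds $W_\ell$. For $v\notin V_1$, the course $c(v)$ must go to $a^*$. For $v\in V_1$, one of $a'_v,a'_{\bar v}$ holds $o_v$, the other holds her literal course, and the remaining literal course goes to $a^*$. So the matching is some $M_\alpha$.
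\end{proof}

With $V_1=\emptyset$, part (i) reduces satisfiability to \dom. For general $V_1$, the lemma shows that $I(\varphi)$ has a POM of size at least $K$ if and only if some $\alpha$ is not extendable.

\subsection{One course with few prerequisites}
Sylvester's sequence $2,3,7,43,1807,\dots$ is defined by $e_1=2$ and $e_{k+1}=Q_k+1$, where $Q_k=e_1e_2\cdots e_k$. Thus $Q_{k+1}=Q_k(Q_k+1)$, and induction gives
\begin{equation}\label{e_syl}
\sum_{i=1}^k\frac1{e_i}=1-\frac1{Q_k},\qquad Q_k\ge 2^{2^{k-1}}.
\end{equation}
In the next construction, each new student of a course $z$ gives up one seat of a course $u$. Freeing seats for her in the prerequisites of $z$ costs at least $\sum_i 1/e_i$ seats of $u$ on average. Releasing the key costs one more seat of $u$, and by \eqref{e_syl} it takes $Q_k$ new students to accumulate this surplus.

\begin{lem}\label{l_syl}
For every $k\ge1$ there is a $Q_k$-lock in which one course $z$ has $k+1$ prerequisites and no other course has any. It can be built in time polynomial in $Q_k$. In every safe state that leaves the key unassigned, $Q_k$ applicants gain $z$.
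\end{lem}
\begin{proof}
Write $Q=Q_k$. Let $X=\{x_0,\dots,x_k\}$, with $z\to x_i$ for all $i$. The unlinked internal courses are $\kappa$, $u$, courses $p_{i,j}$ for $1\le i\le k$ and $1\le j\le Q$, and disjoint sets $F_1,\dots,F_Q$ of $k+1$ courses each. Put $p_{0,j}=w_j$. For $i\ge1$, partition $\{p_{i,1},\dots,p_{i,Q}\}$ into $Q/e_i$ sets $E_{i,l}$ of size $e_i$. The lists, with initial bundles underlined, are
\[
\begin{array}{rll}
P(h_{i,j}): & \ul{[X\setminus\{x_i\}]},\ p_{i,j},\ \ul{z},\ \ul{x_i} & (0\le i\le k,\ 1\le j\le Q)\\[3pt]
P(g_{i,l}): & u,\ \ul{[E_{i,l}]} & (1\le i\le k,\ 1\le l\le Q/e_i)\\[3pt]
P(b_j): & z,\ \ul{u},\ \ul{[F_j]},\ [X] & (1\le j\le Q)\\[3pt]
P(b^*): & u,\ \ul{\kappa}.
\end{array}
\]
Thus $q(u)=Q$, $q(z)=q(x_i)=(k+1)Q$ and $q(b_j)=k+2$.

(L1) Give each $b_j$ the bundle $X\cup\{z\}$ and each $h_{i,j}$ the bundle $(X\setminus\{x_i\})\cup\{p_{i,j}\}$. Give $\{u\}$ to $b^*$ and to each $g_{i,l}$. Everybody improves. Each $x_i$ has $kQ+Q$ holders, and by \eqref{e_syl} the course $u$ has $1+\sum_iQ/e_i=Q$ holders. The other capacities are clearly respected.

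(L2) Take any safe state. Let $\nu$ be the number of applicants $b_j$ who hold $z$, and let $\nu_i$ be the number of applicants $g_{i,l}$ who hold $u$. Fix $i\in\{0,\dots,k\}$. The $kQ$ applicants $h_{i',j}$ with $i'\ne i$ keep $x_i$, and at least $\nu$ applicants $b_j$ hold it. Therefore
\begin{equation}\label{e_count}
\text{at least $\nu$ of $h_{i,1},\dots,h_{i,Q}$ have lost $x_i$, and each such $h_{i,j}$ holds $p_{i,j}$.}
\end{equation}
For $i\ge1$, an applicant $g_{i,l}$ gives up courses only if she gains $u$, and she has $e_i$ courses to give up. Hence $\nu_i\ge \nu/e_i$.

Now suppose that $\kappa$ is unassigned, so that $b^*$ holds $u$. The $Q-\nu$ applicants $b_j$ without $z$ keep $u$. Hence
\[\nu\ \ge\ 1+\sum_{i=1}^k\nu_i\ \ge\ 1+\nu\Bigl(1-\frac1Q\Bigr),\]
which forces $\nu=Q$. By \eqref{e_count} with $i=0$, every input is assigned. This also proves the last assertion of the lemma.

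(L3) If a safe state assigns no input, then $\nu=0$ by \eqref{e_count} with $i=0$. So each $b_j$ keeps her bundle, and these applicants fill $u$. Then $b^*$ and the $g_{i,l}$ gain nothing and keep their bundles. Consequently the same holds for the $h_{i,j}$.

(L4) Only $b_j$ accepts the courses in $F_j$, so she holds them all. She has room for one more course, which therefore is not $z$. As $z$ is full, every $h_{i,j}$ holds $z$, and so holds exactly $X\cup\{z\}$. This fills $X$. Since the $b_j$ are full, they all hold $u$, which fills $u$. Since $b^*$ and the $g_{i,l}$ are full, they hold their initial bundles.
\end{proof}

\begin{cor}\label{c_many}
For every $s\ge3$ there is a dominated matching, in an instance with $s$ linked courses, such that in every dominating matching at least $Q_{s-2}\ge 2^{2^{s-3}}$ applicants gain a linked course.
\end{cor}
\begin{proof}
Take the lock of Lemma \ref{l_syl} with $k=s-2$. Apply Lemma \ref{l_red}(i) to the formula consisting of $Q_k$ copies of the clause $v\vee\bar v$.
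\end{proof}

The number quoted in the introduction is $Q_5=3\,263\,442$.

\begin{thm}\label{t_loglog}
\dom\ is NP-complete and \mpom\ is $\Sigma_2^p$-complete, even if the prerequisites are common, only one course has prerequisites, and it has at most $\log\log n_1+3$ of them.
\end{thm}
\begin{proof}
Let $\varphi$ have $m\ge3$ clauses, and let $k$ be least with $Q_k\ge m$. Then $k\ge2$ and $Q_{k-1}<m$, so $Q_k\le m^2$. Repeat a clause until there are $Q_k$ clauses, and apply Lemmas \ref{l_red} and \ref{l_syl}. This takes polynomial time. The instance has $s=k+2$ linked courses, and by \eqref{e_syl}
\begin{equation}\label{e_size}
2^{2^{s-4}}\le Q_{k-1}<m\le n_1 .
\end{equation}
Hence $z$ has $s-1<\log\log n_1+3$ prerequisites.
\end{proof}

\begin{cor}\label{c_lower}
The following hold even for the instances of Theorem \ref{t_loglog}.
\begin{itemize}\itemsep0pt
\item[(i)] Unless P\,=\,NP, no deterministic algorithm solves \dom\ in time $2^{O(2^s)}|I|^{O(1)}$.
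\item[(ii)] Suppose that, for some $\varepsilon>0$, no bounded-error randomised algorithm decides satisfiability of formulae of length $N$ in time $O(2^{N^\varepsilon})$. Then there is a constant $d$ such that no bounded-error randomised algorithm solves \dom\ in time $2^{2^{2^{s-d}}}|I|^{O(1)}$.
\end{itemize}
\end{cor}
\begin{proof}
The reduction turns a formula of length $N$ into an instance of length $N^{O(1)}$ that satisfies \eqref{e_size} with $m=O(N)$. Then $2^s<16\log m$, which gives (i). For (ii), choose $d$ such that $\eta=2^{4-d}<\varepsilon$. By \eqref{e_size} we have $2^{2^{s-d}}<m^{\eta}$. An algorithm with the stated running time would thus decide satisfiability in time $2^{O(N^\eta)}N^{O(1)}=O(2^{N^\varepsilon})$.
\end{proof}

\section{Classes of prerequisite orders}\label{s_class}
We now consider restrictions on the shape of the prerequisites. The classification needs locks of three further shapes, and a hardness result for a single prerequisite.

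\subsection{Further locks}
\begin{lem}\label{l_locks}
For every $m\ge2$ one can build, in time polynomial in $m$, an $m$-lock whose linked courses form any prescribed one of the following:
\begin{itemize}\itemsep0pt
\item[(a)] one course $r$, together with courses whose only prerequisite is $r$;
\item[(b)] disjoint pairs $x_j\to r_j$, with no other relations;
\item[(c)] a chain.
\end{itemize}
\end{lem}
\begin{proof}
In all cases there are unlinked internal courses $u_j$ and $d_j$ for $2\le j\le m$, and we put $u_1=w_1$.

\smallskip\noindent\emph{Case (a).} Let $x_j\to r$ and $y_j\to r$ for $2\le j\le m$, and let $\kappa=u_m$. For $2\le j\le m$ the lists are
\[
P(h_j): w_j,\ \ul{y_j},\ \ul{r}\qquad
P(g_j): \ul{r},\ u_{j-1},\ \ul{x_j}\qquad
P(b_j): x_j,\ \ul{u_j},\ \ul{d_j},\ r.
\]
Thus $q(r)=2(m-1)$, and in a safe state every $g_j$ keeps $r$.

(L1) Give $\{w_j\}$ to $h_j$, $\{r,u_{j-1}\}$ to $g_j$, and $\{x_j,r\}$ to $b_j$.

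(L2) If $b_j$ loses $u_j$, she holds $x_j$. Then $g_j$ has lost $x_j$ and holds $u_{j-1}$. Starting from $j=m$, we see that every $b_j$ holds $x_j$ and that $g_2$ holds $w_1$. The $b_j$ and $g_j$ then fill $r$, so every $h_j$ has lost $r$ and holds $w_j$.

(L3) If no input is assigned, the $h_j$ keep their bundles, and together with the $g_j$ they fill $r$. So the $b_j$ gain nothing and keep their bundles. Hence the $g_j$ gain nothing either.

(L4) Applicant $b_j$ must hold $d_j$, so she has no room for $\{x_j,r\}$. Hence $g_j$ holds $x_j$. Also $h_j$ must hold $y_j$. These applicants thus have their initial bundles and fill $r$. Since $b_j$ is full, she holds $u_j$.

\smallskip\noindent\emph{Cases (b) and (c).} Let $x_j\to r_j$ for $2\le j\le m+1$. In case (c), add $r_{j+1}\to x_j$ for $2\le j\le m$ and take the transitive closure. Let $R_j$ be the set of prerequisites of $r_j$, which is empty in case (b). The lists are
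\[
\begin{array}{rll}
P(h_j): & \ul{[R_j]},\ w_j,\ \ul{r_j} & (2\le j\le m)\\[3pt]
P(g_j): & \ul{[R_j]},\ \ul{r_j},\ u_{j-1},\ \ul{x_j} & (2\le j\le m)\\[3pt]
P(b_j): & \ul{[R_j]},\ x_j,\ \ul{u_j},\ \ul{d_j},\ r_j & (2\le j\le m)\\[3pt]
P(g^*): & \ul{[R_{m+1}]},\ u_m,\ \ul{x_{m+1}},\ \ul{r_{m+1}}\\[3pt]
P(b^*): & \ul{[R_{m+1}]},\ r_{m+1},\ \ul{\kappa}.
\end{array}
\]
In a safe state, everybody keeps the bracketed set at the head of her list. Apart from the seats used in this way, each $x_j$ has one seat, $r_{m+1}$ has one, and each other $r_j$ has two, one of which stays with $g_j$.

(L1) In addition to their bracketed sets, give $\{w_j\}$ to $h_j$, $\{r_j,u_{j-1}\}$ to $g_j$, $\{x_j,r_j\}$ to $b_j$, $\{u_m\}$ to $g^*$, and $\{r_{m+1}\}$ to $b^*$.

(L2) If $b^*$ loses $\kappa$, she holds $r_{m+1}$. Then $g^*$ has lost $r_{m+1}$ and holds $u_m$. As in case (a), every $b_j$ holds $x_j$ and $g_2$ holds $w_1$. The two remaining seats of $r_j$ go to $b_j$ and $g_j$, so $h_j$ holds $w_j$.

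(L3) If no input is assigned, each $h_j$ keeps her bundle, so no seat of $r_j$ is left for $b_j$. It follows in turn that the $b_j$, then the $g_j$ and $g^*$, and finally $b^*$ gain nothing and keep their bundles.

(L4) Only $g^*$ accepts $x_{m+1}$, so she holds her initial bundle. This fills $r_{m+1}$, and so $b^*$, being full, holds her initial bundle. Now all internal courses are full. Their total capacity equals that of the applicants, so no input is assigned. Each $h_j$, being full, therefore holds her initial bundle.

Applicant $b_j$ must hold $d_j$, so she has no room for $R_j\cup\{r_j,x_j\}$. Every other applicant who accepts $x_j$ holds it initially. As $x_j$ is full, they all hold it, and in particular $g_j$ holds her initial bundle. Now only $b_j$ can fill $u_j$. Her remaining $|R_j|$ courses form a down-set inside $R_j\cup\{r_j\}$, which must be $R_j$.
\end{proof}

\subsection{A single prerequisite}
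Without prerequisites, a POM of maximum size can be found in polynomial time \cite[Theorem 6]{CEFMMP14}. We show that one prerequisite makes this problem NP-hard. We reduce from the following problem, which is the NP-complete balanced complete bipartite subgraph problem \cite[GT24]{GJ79} in the bipartite complement.\\

\begin{minipage}{4.6in}
\emph{Name:} {\sc balanced independent set}\\
\emph{Instance:} a bipartite graph with sides $U$ and $V$, and an integer $k$ with $1\le k\le\min\{|U|,|V|\}$.\\
\emph{Question:} are there $k$-element sets $U'\subseteq U$ and $V'\subseteq V$ with no edge between them?\\
\end{minipage}

\begin{thm}\label{t_one}
\mpom\ is NP-hard even if there is just one prerequisite $x\to r$, common to all applicants, and $q(x)=q(r)=1$.
\end{thm}
\begin{proof}
By adding to each side a vertex adjacent to the whole of the other side, we may assume that $k<|V|$. The courses are the vertices of $U$ and $x,r,\kappa,o,o',w$. Let $q(o)=q(w)=k$ and $q(o')=|V|-k$, and let the other courses have capacity 1. Write $\Gamma(v)$ for the set of neighbours of $v$. The lists are
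\[
\begin{array}{rllrl}
P(a_u): & u,\ o & (u\in U)\qquad & P(g): & w,\ x,\ r\\
P(a_v): & o',\ [\Gamma(v)],\ w & (v\in V) & P(b): & r,\ \kappa\\
P(a^*): & \kappa,\ [U].
\end{array}
\]
Let $q(a^*)=k$ and $q(g)=2$, and let the other applicants have capacity 1. Applicants and courses both have total capacity $K=|U|+|V|+k+3$.

In a matching of size $K$, all applicants and courses are full. Only $g$ accepts $x$, so she holds $\{x,r\}$, and $b$ holds $\kappa$. The applicants $a_v$ must fill $o'$ and $w$; let $V'$ be the set of the $k$ vertices $v$ for which $a_v$ holds $w$. Applicant $a^*$ holds a $k$-element set $U'\subseteq U$. Each $a_u$ holds $o$ if $u\in U'$, and holds $u$ otherwise. Conversely, every pair $U',V'$ of $k$-element sets gives a matching of size $K$ in this way. It remains to show that this matching is a POM exactly when no edge joins $U'$ to $V'$.

Suppose that $u\in U'$ and $v\in V'$ are adjacent. Giving the bundles $\{\kappa\}$, $\{u\}$, $\{w\}$ and $\{r\}$ to $a^*$, $a_v$, $g$ and $b$ respectively yields a dominating matching.

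Suppose that there is no such edge, and consider a matching in which nobody is worse off. The applicants $a_u$ with $u\notin U'$ and $a_v$ with $v\notin V'$ keep their first choices. So the $a_v$ with $v\in V'$ gain nothing and keep $w$. It follows in turn that $g$, $b$, $a^*$ and the $a_u$ with $u\in U'$ gain nothing and keep their bundles. The matching is therefore unchanged.
\end{proof}

\subsection{The classification}
A class $\CC$ of finite partial orders is \emph{hereditary} if it is nonempty and closed under isomorphism and under deleting elements. An instance with common prerequisites is \emph{over $\CC$} if the order on its linked courses belongs to $\CC$. Unlinked courses, capacities and preference lists are unrestricted. Let $s(\CC)$ be the supremum of $s$ over these instances.

\begin{thm}\label{t_class}
Let $\CC$ be a hereditary class, and restrict both problems to instances over $\CC$.
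\begin{itemize}\itemsep0pt
\item[(i)] If $s(\CC)=0$, then \dom\ and \mpom\ are in P.
\item[(ii)] If $0<s(\CC)<\infty$, then \dom\ is in P and \mpom\ is NP-complete.
\item[(iii)] If $s(\CC)=\infty$, then \dom\ is NP-complete and \mpom\ is $\Sigma_2^p$-complete.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) is due to \cite{CEFMMP14}. In case (ii), Theorem \ref{t_alg}(i) and part (i) put \dom\ in P, and hence \mpom\ in NP. The class contains the two-element chain, so Theorem \ref{t_one} gives NP-hardness.

In case (iii), $\CC$ has arbitrarily large members whose comparability graphs have no isolated vertex. Suppose first that the degrees in these graphs are bounded by some $\Delta$. Such a graph on $n$ vertices has at least $n/2$ edges. Each edge meets, or is joined by an edge to, fewer than $2\Delta^2$ others. A greedy choice therefore gives an induced matching with at least $n/(4\Delta^2)$ edges. So $\CC$ contains all orders of type (b) in Lemma \ref{l_locks}.

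Suppose instead that the degrees are unbounded. Then, for every $n$, some member of $\CC$ has an element with at least $n^2$ prerequisites, or an element that is a prerequisite of at least $n^2$ others. Any $n^2$ elements of a partial order include a chain or an antichain of size $n$. Hence one of three shapes occurs in $\CC$ with arbitrarily large size, and so with every size: a chain, the order of type (a) in Lemma \ref{l_locks}, or the order in Lemma \ref{l_syl}.

In the last case, hardness follows from Theorem \ref{t_loglog}. In all other cases it follows from Lemmas \ref{l_red} and \ref{l_locks}, since $I(\varphi)$ has no linked courses outside its lock.
\end{proof}

\section{Open problems and directions for future research}\label{s_open}
\begin{enumerate}
\item {\bf Removing the randomness.} Our deterministic algorithm has a running time whose degree depends on $s$. Is \dom\ deterministically fixed-parameter tractable in $s$? The colourings can be generated by perfect hash families \cite{AYZ95}, so the obstacle is the identity test in Lemma \ref{l_route}.

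\item {\bf The exact number of compound moves.} The worst-case number of applicants who must gain a linked course lies between $Q_{s-2}$ and $s^{2^{s-1}-1}$. Is it $2^{O(2^s)}$? If so, the top exponent in Theorem \ref{t_alg}(ii) would become $s+O(1)$, within an additive constant of Corollary \ref{c_lower}.

\item {\bf Small capacities.} Several of our locks use courses with many seats. It would be interesting to have the analogue of Theorem \ref{t_class} when course capacities are bounded by a constant, since the shape of the order may then matter.

\item {\bf Alternative prerequisites.} In the second model of \cite{CKM16}, a course requires only one course from a given set. A move then has no unique smallest bundle, and Lemma \ref{l_moves} does not apply. Does Theorem \ref{t_alg} extend to that model?
\end{enumerate}

\end{document}
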